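\documentclass[12pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\keywordname\enspace\ignorespaces#1}

\begin{document}

\def \R {{\mathbb R}}
\def \C {{\mathbb C}}
\def \Q {{\mathbb Q}}
\def \Z {{\mathbb Z}}
\def \N {{\mathbb N}}
\def \T {{\mathbb T}}
\def \NT {{\rm NT}}
\def \re {\mathop{\rm Re}}
\def \im {\mathop{\rm Im}}

\title{Universal Non-Termination Sets of Simple Linear Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The real inputs on which a simple linear loop runs forever form a convex set, which is known not to be semi-algebraic in general. We show that its faces can have any compact convex shape. For each $d\ge 2$ we give one homogeneous loop with $2d+1$ variables, integer coefficients and a single guard, whose non-termination set has a linear copy of the cone over \emph{every} non-empty compact convex subset of $\R^d$ as a face. The number $2d+1$ is optimal for homogeneous loops, even if the loop may depend on the convex set and have real coefficients and several guards. We also determine where undecidability begins. For a fixed homogeneous loop with computable real coefficients, the set of non-terminating rational inputs is decidable if there are at most three variables, and can be undecidable if there are four.

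\keywords{Simple linear loop, non-termination set, universal convex set, face, decidability}
\end{abstract}

\section{Introduction}\label{sec:intro}

Whether a program stops is among the first questions of program verification, and simple linear loops are among the few programs for which it can be answered. Tiwari \cite{Tiw04} showed how to decide whether such a loop stops on all real inputs. Braverman \cite{Bra06} did the same for rational inputs, and Hosseini et al.\ \cite{HOW19} for integer inputs. See \cite{survey} for a recent survey.

When a loop does not always stop, one would like to know the set \NT\ of inputs on which it runs forever. This set is convex \cite{Tiw04}. Dai and Xia \cite{DX12} asked whether it is decidable and how it can be computed. They computed it for homogeneous loops with two variables, and found a loop with three variables for which it is not semi-algebraic. Their example is cut out by a convergent sequence of planes. So one may still hope that non-termination sets form a restricted family of convex sets, described by some modest extension of Tarski formulae.

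Later work has mostly concerned substitutes for \NT, or single inputs. Ouaknine et al.\ \cite{OPW15} used semi-algebraic witness sets in place of \NT\ for diagonalizable loops. For rational data and non-strict guards, membership in \NT\ is the Positivity Problem for linear recurrences. Ouaknine and Worrell \cite{OW14} proved it decidable up to order five, and two recent preprints \cite{pre1,pre2} announce decidability for simple recurrences of every order. Neumann \cite{Neu21} and Neumann and Tembo \cite{NT26} gave partial algorithms for real data that are supplied through approximations.

In this paper we show that the hope above fails completely, and we find the exact number of variables at which it fails. Our results for homogeneous loops are as follows.

First, for each $d\ge2$ there is one integer loop with $2d+1$ variables such that every non-empty compact convex subset of $\R^d$ occurs as a face of its \NT\ (Theorem~\ref{th:univ}). For instance, a single loop with five variables exhibits all such sets in the plane. Second, no loop with at most $2d$ variables has the unit ball of the $\ell_\alpha$ norm on $\R^d$, with $\alpha>1$ irrational, even as an affine section of its \NT\ (Theorem~\ref{th:lower}). Third, there is a loop with four variables, an integer matrix and computable real coefficients in the guard whose non-terminating integer inputs form an undecidable set. With three variables and computable coefficients this cannot happen (Theorem~\ref{th:dec}). Unlike in \cite{Neu21,NT26}, the loop here is fixed, the inputs are exact, and each single test of the guard can be decided.

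The closest result in convex geometry that we know is due to Grz\k{a}\'slewicz \cite{Grz81}. He constructed a compact convex set in $\R^{d+2}$ that has every closed convex subset of the unit ball of $\R^d$ as a section. We borrow the idea of placing different convex sets over different points of a circle. His set is built for the purpose, whereas ours is determined by an integer matrix and one inequality. The expression through which we select a point of the circle is the critical case in \cite{OW14}. There Baker's theorem controls it for algebraic data, and here we show that for real data its small values can be prescribed.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:univ} constructs the universal loops, and Section~\ref{sec:lower} proves that fewer variables do not suffice. Section~\ref{sec:dec} treats decidability, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

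As in \cite{DX12}, variables and coefficients are real. A {\em simple linear loop} and a {\em homogeneous} one have the respective forms
\[{\tt P1}:\ {\rm while}\ (Bx>b)\ \{x:=Ax+c\},\qquad
{\tt P2}:\ {\rm while}\ (Bx>0)\ \{x:=Ax\},\]
where $x\in\R^N$. Each row of $B$ gives a {\em guard}. We allow $\ge$ in place of $>$ in any guard, and all results hold for either choice. Loops are homogeneous unless we say otherwise. A loop {\tt P1} becomes homogeneous when we add one variable that stays equal to $1$.

\begin{definition}{\rm\cite{Tiw04,DX12}}
The {\em non-termination set} \NT\ of {\tt P2} is the set of all $x\in\R^N$ such that $A^nx$ satisfies every guard for every $n\in\N=\{0,1,\dots\}$.
\end{definition}

\begin{definition}\label{def:occ}
A non-empty compact convex set $K\subset\R^d$ {\em occurs as a section} of \NT\ if there are $p\in\R^N$ and a linear map $E:\R^d\to\R^N$ such that
\[K=\{y\in\R^d\mid p+Ey\in\NT\}.\]
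It {\em occurs as a face} if, in addition, $p\notin E(\R^d)$ and there is a linear form $\ell$, non-negative on \NT, such that the non-zero points of $\NT\cap\{\ell=0\}$ are exactly the points $t(p+Ey)$ with $t>0$ and $y\in K$.
\end{definition}

Since $K$ is bounded, $E$ is necessarily injective.

Let $\T$ be the unit circle in $\C$, and let $\mu$ denote the uniform probability measure on any torus $\T^m$. The torus $\T^0$ is a single point. We use two classical facts, for which see \cite{Cas57}. The first is Weyl's theorem. The second is obtained by taking for $Q$ the denominators of the convergents of $\arg\gamma/2\pi$.

\begin{proposition}\label{pro:classical}
\begin{enumerate}
\item If $\gamma_0,\dots,\gamma_m\in\T$ are multiplicatively independent and $G\subseteq\T^{m+1}$ is open, then the set of $n$ with $(\gamma_0^n,\dots,\gamma_m^n)\in G$ has lower density at least $\mu(G)$.
\item If $\gamma\in\T$ is not a root of unity, there are infinitely many $Q$ such that every arc containing two of the points $\gamma^0,\dots,\gamma^{Q-1}$ has measure at least $1/(2Q)$.
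\end{enumerate}
\end{proposition}

Write the primes $5,13,17,\dots$ that are congruent to $1$ modulo $4$ as $a_j^2+b_j^2$ with integers $a_j>b_j>0$, for $j=0,1,\dots$, and put
\[\gamma_j=\frac{a_j+ib_j}{a_j-ib_j},\qquad\mbox{so that}\quad
\gamma_0=\frac{3+4i}{5},\quad\gamma_1=\frac{5+12i}{13}.\]
These points of $\T$ are multiplicatively independent, by unique factorization in $\Z[i]$.

\section{The case of $2d+1$ variables}\label{sec:univ}

Let $d\ge2$ and $m=d-1$. The following loop has one real variable $s$ and $d$ complex variables $z_0,\dots,z_m$, hence $2d+1$ real variables.
\[
{\tt U}_d:\quad
\begin{array}{l}
{\rm while}\ \bigl(s-\re(z_0+z_1+\dots+z_m)>0\bigr)\\[2pt]
\quad\{\,s:=4s;\ \ z_0:=4\gamma_0z_0;\ \ z_j:=\gamma_jz_j\ \ (1\le j\le m)\,\}.
\end{array}
\]
Its matrix is rational and diagonalizable over $\C$. Multiplying the matrix by a positive number does not change \NT, so we may take it to be an integer matrix.

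\begin{theorem}\label{th:univ}
Every non-empty compact convex subset of $\R^d$ occurs as a face of $\NT({\tt U}_d)$.
\end{theorem}

\begin{example}
Every non-empty compact convex subset of the plane occurs as a face of the \NT\ of
\[{\rm while}\ (x_1-x_2-x_4>0)\quad
\left\{x:=\begin{pmatrix}
260&0&0&0&0\\ 0&156&-208&0&0\\ 0&208&156&0&0\\ 0&0&0&25&-60\\ 0&0&0&60&25
\end{pmatrix}x\right\}.\]
This is ${\tt U}_2$ with its matrix multiplied by $65$.
\end{example}

\begin{remark}
Suppose that a class of formulae describes this one \NT\ and is closed under affine substitutions with real coefficients. Then it describes every compact convex subset of the plane.
\end{remark}

We prove the theorem through three lemmas. For $\zeta\in\T$ and $z,w\in\C^m$ put
\[t_n(\zeta)=4^n|\gamma_0^n-\zeta|^2,\qquad w_n=(\gamma_1^n,\dots,\gamma_m^n),\qquad [z,w]=\re(z^{T}w).\]
Note that $[\cdot,\cdot]$ is a non-degenerate real bilinear form. Write $z=(z_1,\dots,z_m)$. On the input $(s,z_0,z)$, the value tested by the guard after $n$ iterations is
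\begin{equation}\label{eq:u}
u_n=4^n\bigl(s-\re(\gamma_0^nz_0)\bigr)-[z,w_n].
\end{equation}
In particular,
\begin{equation}\label{eq:face}
u_n=\Lambda\,t_n(\zeta)-[z,w_n]\qquad\mbox{if } (s,z_0)=(2\Lambda,2\Lambda\bar\zeta).
\end{equation}
Thus iteration $n$ confines $z$ to a half-space, whose normal is given by $w_n$ and whose offset is $\Lambda t_n(\zeta)$. The first lemma says that one number $\zeta$ can meet countably many requests for a normal and an offset, while keeping all the other offsets large. We include the case $m=0$ for use in Section~\ref{sec:dec}.

\begin{lemma}\label{le:select}
Let $m\ge0$. For $k\ge1$, let $O_k\subseteq\T^m$ be a non-empty open set and $J_k\subseteq(0,1)$ a non-empty open interval. There are $\zeta\in\T$ and indices $n_1<n_2<\cdots$ such that
\begin{enumerate}
\item $w_{n_k}\in O_k$ and $t_{n_k}(\zeta)\in J_k$ for every $k$;
\item $t_n(\zeta)>1$ for every other $n\in\N$.
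\end{enumerate}
If $m=0$ and the endpoints of $J_k$ are rationals computable from $k$, then $\zeta$ can be chosen computable.
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_0$. Call a pair $(I,N)$ {\em admissible} if $I\subset\T$ is a closed arc, $N\ge3$ is an integer and $\mu(I)>2^{1-N}$.

{\it Claim.} Let $(I,N)$ be admissible and let $(O,J)$ be one of the pairs $(O_k,J_k)$. There are an admissible pair $(I',N')$, with $I'$ in the interior of $I$, and an index $n$ with $N\le n<N'$ and $w_n\in O$, such that every $\zeta\in I'$ satisfies
\begin{equation}\label{eq:step}
t_n(\zeta)\in J,\qquad t_j(\zeta)>1\quad(N\le j<N',\ j\ne n).
\end{equation}

To prove the claim, let $D_j=\{\zeta\in\T\mid|\zeta-\gamma^j|\le2^{1-j}\}$. This is a closed arc with $\mu(D_j)\le2^{-j}$. Choose an open arc $I_0$, whose closure lies in the interior of $I$, such that $\delta=\mu(I_0)-2^{1-N}>0$. We first show that there are arbitrarily large $n$ with
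\begin{equation}\label{eq:good}
\gamma^n\in I_0,\qquad w_n\in O,\qquad \gamma^n\notin D_j\quad(N\le j<n).
\end{equation}
Fix $M>N$ with $2^{2-M}<\delta\mu(O)$. The open set $G=I_0\setminus\bigcup_{N\le j<M}D_j$ has measure at least $\delta$. Let $Q$ tend to infinity through the values in Proposition~\ref{pro:classical}(2). By Proposition~\ref{pro:classical}(1), at least $(\delta\mu(O)-o(1))Q$ indices $n<Q$ satisfy $(\gamma^n,w_n)\in G\times O$.

For $j<Q$, the arc $D_j$ contains at most $2Q\cdot2^{-j}+1$ of the points $\gamma^0,\dots,\gamma^{Q-1}$, and one of them is $\gamma^j$ itself. Hence at most $\sum_{j\ge M}2Q\cdot2^{-j}=2^{2-M}Q$ indices $n<Q$ have $\gamma^n\in D_j$ for some $j$ with $M\le j<n$. By the choice of $M$, the number of $n<Q$ that satisfy (\ref{eq:good}) tends to infinity.

Now choose $0<a<b<1$ with $[a^2,b^2]\subset J$, and an integer $L$ with $2^{1-L}<(b-a)/2\pi$. Take a large $n\ge N$ satisfying (\ref{eq:good}) and put $N'=n+L$. Let $I'$ be one of the two arcs on which
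\[a\,2^{-n}\le|\zeta-\gamma^n|\le b\,2^{-n}.\]
Its length is at least $(b-a)2^{-n}$, so $(I',N')$ is admissible. For large $n$ it lies in the interior of $I$. Let $\zeta\in I'$. Then $t_n(\zeta)\in J$. For $N\le j<n$, (\ref{eq:good}) gives
\[|\zeta-\gamma^j|>2^{1-j}-2^{-n}>2^{-j}.\]
For $n<j<N'$ we have
\[|\zeta-\gamma^j|\ge\min_{0<l<L}|\gamma^l-1|-2^{-n}>2^{-j}\]
if $n$ is large, because $L$ does not depend on $n$. This proves the claim.

Start with $N=3$ and the arc $I$ of arguments from $150^\circ$ to $270^\circ$. This pair is admissible, since $1/3>1/4$. The arguments of $1,\gamma,\gamma^2$ are $0^\circ$, about $53.1^\circ$ and about $106.3^\circ$, so $t_0,t_1,t_2>1$ on $I$. Apply the claim to $(O_1,J_1),(O_2,J_2),\dots$ in turn. The resulting closed arcs are nested, and a common point $\zeta$ has both required properties.

Finally, let $m=0$ and let the $J_k$ be computable. The requirements on $I'$ in the claim survive a small change of its endpoints, so the endpoints can be taken in $\T\cap\Q(i)$. The requirements are finitely many strict inequalities on a compact arc. When they hold, a computation of finite precision confirms them. A search over all $(I',N',n)$ and all precisions therefore carries out each step. The $k$-th arc lies within $2^{-n_k}$ of $\gamma^{n_k}$, so $\zeta$ is computable.
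\qed
\end{proof}

\begin{lemma}\label{le:fibre}
Let $\sigma:\T^m\to[0,\infty)$ be continuous and let $\Lambda>\max\sigma$. There is $\zeta\in\T$ such that, for all $z\in\C^m$,
\[(2\Lambda,2\Lambda\bar\zeta,z)\in\NT({\tt U}_d)\iff [z,w]\le\sigma(w)\mbox{ for all }w\in\T^m.\]
\end{lemma}

\begin{proof}
Fix a countable base of non-empty open sets of $\T^m$. List all pairs $(O,J)$ such that $O$ is in the base, $J\subseteq(0,1)$ is a non-empty open interval with rational endpoints, and $\Lambda t>\sigma(w)$ for all $w\in O$ and $t\in J$. Apply Lemma~\ref{le:select} to this list. Then $\Lambda t_n(\zeta)>\sigma(w_n)$ for every $n$. For $n=n_k$ this follows from the definition of the list, and for the other $n$ from $\Lambda>\max\sigma$. So if $z$ satisfies the right-hand side, (\ref{eq:face}) gives $u_n>0$ for all $n$.

Conversely, suppose that $[z,w]>\sigma(w)$ for some $w$. Since $0\le\sigma(w)<\Lambda$, there is $t\in(0,1)$ with $\sigma(w)<\Lambda t<[z,w]$. Both inequalities remain true on a neighbourhood of $(w,t)$, and hence on $O_k\times J_k$ for some pair in the list. Then $u_{n_k}<0$.
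\qed
\end{proof}

The normals in Lemma~\ref{le:fibre} come from a torus of dimension $d-1$. The next lemma shows that they are enough both to confine $z$ to a subspace of dimension $d$ and to supply a dense set of directions in it.

\begin{lemma}\label{le:proj}
For every $m\ge1$ there is a surjective $\R$-linear map $\Pi:\C^m\to\R^{m+1}$ such that
\begin{enumerate}
\item $\ker\Pi$ is spanned over $\R$ by points of $\T^m$;
\item the vectors $r\,\Pi(v)$ with $r>0$ and $v\in\T^m$ are dense in $\R^{m+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m=1$ take the identity of $\C=\R^2$.

For $m=3$ take $\Pi(v)=(v_1-v_3,v_2-v_3)\in\C^2=\R^4$. The kernel is spanned by $(1,1,1)$ and $(i,i,i)$. If $h_1,h_2,0\in\C$ are not collinear, they lie on a circle, with centre $o$ and radius $r$ say. Then $v=(h_1-o,h_2-o,-o)/r$ lies in $\T^3$ and $r\,\Pi(v)=(h_1,h_2)$.

In the remaining cases, let $c=(1,\dots,1)$ if $m$ is even and $c=(1,\dots,1,2)$ if $m\ge5$ is odd. Put
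\[\Pi(v)=\Bigl(\sum_jc_j\re v_j,\ \im v_1,\dots,\im v_m\Bigr).\]
The kernel consists of the real vectors orthogonal to $c$, and has dimension $m-1$. Call $\varepsilon\in\{\pm1\}^m$ {\em balanced} if it lies in the kernel. Exchanging two opposite entries $\varepsilon_j,\varepsilon_k$ with $c_j=c_k$ preserves this property and changes $\varepsilon$ by $\pm2(e_j-e_k)$, where the $e_j$ are the unit vectors. For even $m$, the span of the balanced vectors therefore contains all $e_j-e_k$. For odd $m\ge5$, any vector with last entry $-1$ and exactly $(m-3)/2\ge1$ other entries $-1$ is balanced. So the span contains all $e_j-e_k$ with $j,k<m$, and also a vector with non-zero last entry. In both cases its dimension is $m-1$, which proves (1).

For (2), let $h=(h_0,\dots,h_m)$ satisfy $h_0>0$ and $|h_k|=\max_{j\ge1}|h_j|>0$, where $k\ge1$. Take a balanced $\varepsilon$ with $\varepsilon_k=-1$, so that $\sum_{j\ne k}\varepsilon_jc_j=c_k$. For $a\in\R$ put $r=\sqrt{a^2+h_k^2}$ and define $v\in\T^m$ by
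\[rv_k=a+ih_k,\qquad rv_j=\varepsilon_j\sqrt{r^2-h_j^2}+ih_j\quad(j\ne k).\]
Then $r\,\Pi(v)=(g(a),h_1,\dots,h_m)$, where $g$ is continuous and $g(a)=c_k(a+|a|)+o(1)$ as $|a|\to\infty$. Thus $g$ takes every positive value, including $h_0$. Replacing $v$ by $-v$ covers the case $h_0<0$.
\qed
\end{proof}

The three lemmas together give the theorem.

\begin{proof}[of Theorem~\ref{th:univ}]
Let $K\subset\R^d$ be non-empty, compact and convex. A translation of $K$ only changes $p$ in Definition~\ref{def:occ}, so assume $0\in K$. Take $\Pi$ from Lemma~\ref{le:proj}, and define $E_0:\R^d\to\C^m$ by
\[[E_0y,v]=\langle y,\Pi(v)\rangle\qquad(v\in\C^m).\]
This map is injective, and its image is the annihilator of $\ker\Pi$. Put $\sigma(v)=\max_{y\in K}\langle y,\Pi(v)\rangle\ge0$. We claim that
\begin{equation}\label{eq:K}
\{z\mid [z,v]\le\sigma(v)\mbox{ for all }v\in\T^m\}=E_0(K).
\end{equation}
The inclusion $\supseteq$ is clear. Let $z$ lie in the left-hand side. For $v\in\T^m\cap\ker\Pi$ we have $\sigma(v)=\sigma(-v)=0$, so $[z,v]=0$. By Lemma~\ref{le:proj}(1), $z=E_0y$ for some $y$. By Lemma~\ref{le:proj}(2), the inequality $\langle y,h\rangle\le\max_{y'\in K}\langle y',h\rangle$ holds for a dense set of $h$, and by continuity for all $h$. Hence $y\in K$.

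Take $\Lambda$ and $\zeta$ as in Lemma~\ref{le:fibre}, and put $p=(2\Lambda,2\Lambda\bar\zeta,0)$ and $Ey=(0,0,E_0y)$. By (\ref{eq:K}), $p+Ey\in\NT$ if and only if $y\in K$. Clearly $p\notin E(\R^d)$.

It remains to find $\ell$. Divide (\ref{eq:u}) by $4^n$. Since every tail of $(\gamma_0^n)$ is dense in $\T$, all points of \NT\ satisfy $s\ge|z_0|$. So $\ell=s-\re(\zeta z_0)$ is non-negative on \NT, and vanishes there exactly when $z_0=s\bar\zeta$. If such a point has $s=0$, then $[z,w_n]\le0$ for all $n$. This forces $z=0$, because $(w_n)$ is dense in $\T^m$. If $s>0$, we scale the point so that $s=2\Lambda$. By Lemma~\ref{le:fibre} and (\ref{eq:K}), the points so obtained are exactly those of $p+E(K)$.
\qed
\end{proof}

\section{Fewer variables}\label{sec:lower}

Fix $d\ge2$ and an irrational number $\alpha>1$, and let
\[K_\alpha=\{y\in\R^d\mid |y_1|^\alpha+\dots+|y_d|^\alpha\le1\}.\]

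\begin{theorem}\label{th:lower}
Consider a homogeneous loop with $N$ variables, real coefficients and any finite number of guards. Suppose that $K_\alpha=\{y\mid p+Ey\in\NT\}$. Then
\begin{enumerate}
\item $N\ge2d+1$;
\item $p+E(\R^d)$ contains no interior point of \NT.
\end{enumerate}
\end{theorem}

\begin{remark}
By (1), the number of variables in Theorem~\ref{th:univ} is optimal. By (2), any construction of this kind has to work in the boundary of \NT, however many variables it uses.
\end{remark}

\begin{remark}
For loops of the form {\tt P1}, the least number of variables that gives all non-empty compact convex subsets of $\R^d$ as sections is $2d$. For the upper bound, divide the matrix of ${\tt U}_d$ by $4$ and set $s=1$. For the lower bound, make the loop homogeneous.
\end{remark}

Let $M$ be the $N\times(d+1)$ matrix $(p\mid E)$. For a row $b$ of $B$, put $f_n=bA^nM\in\R^{d+1}$. On the input $p+Ey$, this guard tests the sign of $\langle f_n,(1,y)\rangle$ after $n$ iterations. Let $\mathcal L$ be the set of all limits of $f_n/|f_n|$ along sequences $n\to\infty$ with $f_n\ne0$, for all rows $b$. It is a closed set.

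The conjugate exponent $\beta=\alpha/(\alpha-1)$ is irrational too. Put
\[S=\{h\in\R^d\mid|h_1|^\beta+\dots+|h_d|^\beta=1\},\qquad \hat h=\frac{(1,-h)}{|(1,-h)|}.\]

\begin{lemma}\label{le:tangent}
Under the hypothesis of Theorem~\ref{th:lower}, $\hat h\in\mathcal L$ for every $h\in S$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the countable set of all vectors $f_n/|f_n|$ with $f_n\ne0$, for all rows. Its closure is $\Phi\cup\mathcal L$, and each $f$ in the closure satisfies $\langle f,(1,y)\rangle\ge0$ on $K_\alpha$. A vector $f_n=0$ excludes no point $y$, since otherwise it would exclude all of them.

Let $h\in S$. By H\"older's inequality, $1-\langle h,y\rangle$ is non-negative on $K_\alpha$ and vanishes at some boundary point $y^*$. Take points $y^{(l)}\notin K_\alpha$ tending to $y^*$, and $g_l\in\Phi$ with $\langle g_l,(1,y^{(l)})\rangle\le0$. A subsequence of $(g_l)$ tends to a unit vector $f\in\Phi\cup\mathcal L$ with $\langle f,(1,y^*)\rangle=0$. Since $\alpha>1$, the set $K_\alpha$ has only one supporting hyperplane at $y^*$. Hence $f=\hat h$.

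So $\hat h\in\mathcal L$ for all but countably many $h\in S$. These $h$ are dense in $S$ because $d\ge2$, and $\mathcal L$ is closed.
\qed
\end{proof}

The next proof isolates a dominant term, as does the argument in \cite[Section~4]{DX12}.

\begin{lemma}\label{le:trans}
No non-zero real polynomial vanishes on $S$.
\end{lemma}

\begin{proof}
Let $h'=(h_1,\dots,h_{d-1})$. Write a non-zero polynomial as
\[P=\sum_{j,k}P_{jk}(h')(1-h_d)^k,\]
with $P_{jk}$ homogeneous of degree $j$. As $\beta$ is irrational, exactly one pair $(j,k)$ with $P_{jk}\ne0$ minimizes $j+k\beta$. Choose a vector $a$ with positive entries and $P_{jk}(a)\ne0$, and let $c=\sum_la_l^\beta$. For small $t>0$, the point $h(t)=(ta,(1-ct^\beta)^{1/\beta})$ lies in $S$, and
\[\lim_{t\to0^+}\frac{P(h(t))}{t^{j+k\beta}}=P_{jk}(a)\,(c/\beta)^k\ne0.\]
So $P$ does not vanish on $S$.
\qed
\end{proof}

In general $\mathcal L$ cannot be read off from the dominant terms of $f_n$, since these may nearly cancel. Section~\ref{sec:univ} relies on such cancellation. The following lemma holds in spite of it.

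\begin{lemma}\label{le:hyper}
If $A$ has at most $d-1$ conjugate pairs of non-real eigenvalues, then some non-zero homogeneous real polynomial vanishes on $\mathcal L$.
\end{lemma}

\begin{proof}
It suffices to treat one row $b$ and one parity of $n$, since the resulting polynomials can be multiplied. Let $\theta_1,\dots,\theta_k$, with $k\le d-1$, be the arguments of the eigenvalues in the upper half-plane. Let $\mathcal E$ be the ring of real linear combinations of the functions $t^a\rho^t$ with $a\in\N$ and $\rho>0$. It consists of analytic functions on $\R$, so it is an integral domain. By the Jordan normal form, for all $n\ge N$ of the chosen parity,
\[f_n=F(n;n\theta_1,\dots,n\theta_k),\]
where each of the $d+1$ coordinates of $F(t;\varphi_1,\dots,\varphi_k)$ is a combination of $1$, $\cos\varphi_j$ and $\sin\varphi_j$ $(1\le j\le k)$ with coefficients in $\mathcal E$.

A monomial $F^\nu$ of degree $D$ in these coordinates is a trigonometric polynomial over $\mathcal E$, of degree at most $D$ in each $\varphi_j$. Such trigonometric polynomials form a free $\mathcal E$-module of rank $(2D+1)^k$. There are $\binom{D+d}{d}$ monomials, and for large $D$ this exceeds $(2D+1)^{d-1}$. Hence there are $a_\nu\in\mathcal E$, not all zero, such that identically
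\begin{equation}\label{eq:rel}
\sum_{|\nu|=D}a_\nu(t)\,F(t;\varphi)^\nu=0.
\end{equation}
Let $g(t)=t^a\rho^t$ be the term of largest order of growth that occurs in any $a_\nu$. The limits $q_\nu=\lim_{t\to\infty}a_\nu(t)/g(t)$ exist and are not all zero. Put $t=n$ and $\varphi_j=n\theta_j$ in (\ref{eq:rel}), and divide by $g(n)|f_n|^D$. It follows that $\sum_\nu q_\nu f^\nu=0$ for every limit $f$ of the vectors $f_n/|f_n|$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:lower}]
(1) Suppose $N\le2d$. If $A$ has a real eigenvalue, then it has at most $d-1$ non-real pairs. Take the form $P$ of Lemma~\ref{le:hyper}. The polynomial $P(1,-h)$ is non-zero, and it vanishes on $S$ by Lemma~\ref{le:tangent}. This contradicts Lemma~\ref{le:trans}.

If $A$ has no real eigenvalue, then each eigenvalue $\lambda$ has a power $\lambda^e$, $e\ge1$, with real part at most $0$. The polynomial $(X^e-\lambda^e)(X^e-\bar\lambda^e)$ has non-negative coefficients and a positive constant term. So does the product of these polynomials over all conjugate pairs, counted with multiplicity, and this product annihilates $A$. Thus a sequence $(bA^nx)_n$ with no negative term is identically zero. So \NT\ is empty or a linear subspace, and $K_\alpha$ is not a section of it.

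(2) Suppose that $x\in p+E(\R^d)$ is interior to \NT. Then there is $\varepsilon>0$ with $bA^nx\ge\varepsilon|bA^n|$ for all rows $b$ and all $n$. We show that $\mathcal L$ is semi-algebraic. A row with $bA^n=0$ for large $n$ contributes nothing to $\mathcal L$. For any other row, the terms of largest growth in the Jordan expansion give
\[bA^n=n^a\rho^n\bigl(G(\omega_1^n,\dots,\omega_l^n)+o(1)\bigr),\qquad G(v)=\sum_jv_jg_j.\]
Here the $\omega_j\in\T$ are distinct, and $g_j$ is a non-zero row vector in the generalized left eigenspace of $\rho\omega_j$. The $g_j$ are linearly independent, so $G$ has no zero on $\T^l$. The subsequential limits of $(\omega_1^n,\dots,\omega_l^n)$ form a closed subgroup $\Gamma$ of $\T^l$. It is defined by finitely many monomial equations, so it is semi-algebraic. For $v\in\Gamma$ the vector $G(v)$ is real and $G(v)x\ge\varepsilon|G(v)|>0$, whence $G(v)M\ne0$. The row therefore contributes exactly the semi-algebraic set $\{G(v)M/|G(v)M|\mid v\in\Gamma\}$.

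It follows that $Z=\{h\in\R^d\mid\hat h\in\mathcal L\}$ is semi-algebraic. It contains $S$ by Lemma~\ref{le:tangent}. Each $h\in Z$ satisfies $\langle h,y\rangle\le1$ on $K_\alpha$, so $Z$ lies in the unit ball of the $\ell_\beta$ norm. Hence $S$ lies in the boundary of $Z$. The boundary of a semi-algebraic set lies in the zero set of a non-zero polynomial, and this contradicts Lemma~\ref{le:trans}.
\qed
\end{proof}

\section{Decidability}\label{sec:dec}

We now fix a loop and ask whether its non-terminating rational inputs form a decidable set. A single non-computable coefficient can make the answer trivially negative. So we assume that the coefficients are {\em computable}, that is, some algorithm approximates them to any requested precision.

\begin{theorem}\label{th:dec}
\begin{enumerate}
\item For each homogeneous loop with $N\le3$ variables and computable real coefficients, $\NT\cap\Q^N$ is decidable.
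\item There are computable reals $\xi,\eta$ such that, for the loop
\[{\rm while}\ (x_1-\xi x_2-\eta x_3-x_4>0)\quad
\left\{x:=\begin{pmatrix}20&0&0&0\\0&12&-16&0\\0&16&12&0\\0&0&0&5\end{pmatrix}x\right\},\]
the set $\NT\cap\Z^4$ is Turing equivalent to the halting problem.
\end{enumerate}
\end{theorem}

\begin{remark}
The algorithm in (1) depends on the loop. We do not claim that it can be found from programs for the coefficients.
\end{remark}

\begin{remark}
For loops {\tt P1} with computable coefficients and rational inputs, the theorem gives decidability with two variables and undecidability with three. For the latter, divide the matrix in (2) by $20$ and set $x_1=1$.
\end{remark}

We need a lemma on exact computation, which uses only standard algebra. Recall that the computable complex numbers form an algebraically closed field.

\begin{lemma}\label{le:exact}
Fix computable complex numbers $\xi_1,\dots,\xi_k$, and represent the elements of $R=\Q[\xi_1,\dots,\xi_k]$ by polynomials.
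\begin{enumerate}
\item One can decide whether an element of $R$ is zero, and find its sign if it is real.
\item Fix $\gamma\in R$, neither zero nor a root of unity. Given $a,c\in R$ with $c\ne0$, one can decide whether $c\gamma^n+a=0$ for some $n\in\N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The ideal of rational polynomials that vanish at $(\xi_1,\dots,\xi_k)$ has a finite Gr\"obner basis, which we build into the algorithm. This decides equality to zero. The sign of a non-zero real element is found by approximation.

(2) There is a ring homomorphism $\psi:R\to\overline{\Q}$ such that $\psi(c\gamma)\ne0$ and $\psi(\gamma)$ is not a root of unity. If $\gamma$ is algebraic, the Nullstellensatz gives a $\psi$ with $\psi(c\gamma)\ne0$, and $\psi(\gamma)$ is a conjugate of $\gamma$. If $\gamma$ is transcendental, all but finitely many homomorphisms $\Q[\gamma]\to\overline{\Q}$ extend to $R$ with $\psi(c\gamma)\ne0$ \cite[Proposition~5.23]{AM69}, so we may send $\gamma$ to a large integer.

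Such a $\psi$ can be found by enumerating the algebraic zeros of the Gr\"obner basis. A solution $n$ satisfies $\psi(\gamma)^n=-\psi(a)/\psi(c)$. The logarithmic Weil height of the left side is $n$ times the height of $\psi(\gamma)$, which is positive. This gives a computable bound on $n$, and the candidates are checked by (1).
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:dec}]
(1) We may assume that there is one guard and, after adding unused variables, that $N=3$. Let $x\in\Q^3$ and $u_n=BA^nx$. The closed forms below involve finitely many computable constants that depend only on the loop. Apply Lemma~\ref{le:exact} to these constants, their complex conjugates and the entries of $A$ and $B$. In particular, the sign of each single $u_n$ is computable.

Suppose first that, for some $q\ge1$, all eigenvalues of $A^q$ are real and non-negative. For $0\le j<q$ and $n\ge3$, $u_{qn+j}$ is a linear combination of terms $n^k\rho^n$ with $\rho>0$. Either all coefficients vanish, or the non-zero term of largest growth determines the sign beyond a computable index. Finitely many $u_n$ remain to be checked.

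Otherwise the eigenvalues are $\rho$, $r\gamma$ and $r\bar\gamma$, where $\rho\in\R$, $r>0$, and $\gamma\in\T$ is not a root of unity. Then
\[u_n=a\rho^n+r^n\re(c\gamma^n),\]
where $a\in\R$ and $c\in\C$ depend linearly on $x$. The case $c=0$ is immediate, so let $c\ne0$. The numbers $\re(c\gamma^n)$ have lower limit $-|c|$ along the even $n$ and along the odd $n$. Hence some $u_n$ is negative unless $a>0$ and $\rho\ge r$, which we now assume.

If $\rho>r$, then $u_n>0$ beyond a computable index. If $\rho=r$, compare $a^2$ with $c\bar c$. The loop terminates if $a<|c|$, and does not if $a>|c|$. If $a=|c|$, then all $u_n\ge0$, with equality exactly when $c\gamma^n+a=0$. This settles a non-strict guard, and Lemma~\ref{le:exact}(2) settles a strict one.

(2) We make $\inf_nt_n(\zeta)$ the limit of a Specker sequence \cite{Spe49}. Let $e_1,e_2,\dots$ be a computable enumeration, without repetition, of the halting set $H\subseteq\{1,2,\dots\}$. Put
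\[\tau_k=\frac12-\sum_{j\le k}4^{-e_j},\qquad \tau=\lim_{k\to\infty}\tau_k\ge\frac16,\qquad J_k=(\tau_k,\tau_k+2^{-k}).\]
Lemma~\ref{le:select} with $m=0$ gives a computable $\zeta=\xi+i\eta$ such that $t_n(\zeta)>\tau$ for all $n$ and $\inf_nt_n(\zeta)=\tau$. Let $a$ and $b>0$ be integers. On the input $(2b,2b,0,a)$, the value tested after $n$ iterations is
\[20^n\cdot2b\,\bigl(1-\re(\bar\zeta\gamma_0^n)\bigr)-5^na=5^n\bigl(b\,t_n(\zeta)-a\bigr).\]
So this input lies in \NT\ if and only if $a/b\le\tau$.

Given $e$, an oracle for $\NT\cap\Z^4$ therefore lets us find $k$ with $\tau_k-4^{-e-1}\le\tau$. Then $e\in H$ if and only if $e\in\{e_1,\dots,e_k\}$. In the other direction, the terminating integer inputs are recursively enumerable by Lemma~\ref{le:exact}(1), so an oracle for $H$ decides $\NT\cap\Z^4$.
\qed
\end{proof}

\section{Conclusion}\label{sec:con}

We have located two limits on describing the non-termination sets of homogeneous linear loops. For $d\ge2$, exactly $2d+1$ variables are needed to obtain all non-empty compact convex subsets of $\R^d$ as faces or as sections, and one integer loop obtains them all. For fixed loops with computable real coefficients, exactly four variables are needed for an undecidable set of non-terminating rational inputs.

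Both constructions depend on a carefully chosen point of the unit circle, which lies in the input in the first case and in the guard in the second. So they do not settle the Positivity Problem, where the loop and the input are both rational.

\begin{thebibliography}{99}

\bibitem{AM69} M. F. Atiyah and I. G. Macdonald: {\it Introduction to Commutative Algebra}. Addison-Wesley, 1969.

\bibitem{survey} A. M. Ben-Amram, S. Genaim, J. Ouaknine and J. Worrell: Termination analysis of linear-constraint programs. arXiv:2509.06752, 2025.

\bibitem{Bra06} M. Braverman: Termination of integer linear programs. {\it CAV}, 372--385, 2006.

\bibitem{Cas57} J. W. S. Cassels: {\it An Introduction to Diophantine Approximation}. Cambridge University Press, 1957.

\bibitem{DX12} L. Dai and B. Xia: Non-termination sets of simple linear loops. arXiv:1206.0232, 2012.

\bibitem{Grz81} R. Grz\k{a}\'slewicz: A universal convex set in Euclidean space. {\it Colloquium Mathematicum}, {\bf 45}: 41--44, 1981.

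\bibitem{HOW19} M. Hosseini, J. Ouaknine and J. Worrell: Termination of linear loops over the integers. {\it ICALP}, 2019.

\bibitem{Neu21} E. Neumann: Decision problems for linear recurrences involving arbitrary real numbers. arXiv:2008.00583, 2020.

\bibitem{NT26} E. Neumann and M. Tembo: Termination of real linear loops. arXiv:2605.00947, 2026.

\bibitem{OPW15} J. Ouaknine, J. Sousa Pinto and J. Worrell: On termination of integer linear loops. {\it SODA}, 2015. arXiv:1407.1891.

\bibitem{OW14} J. Ouaknine and J. Worrell: Positivity problems for low-order linear recurrence sequences. {\it SODA}, 2014. arXiv:1307.2779.

\bibitem{Spe49} E. Specker: Nicht konstruktiv beweisbare S\"atze der Analysis. {\it Journal of Symbolic Logic}, {\bf 14}: 145--158, 1949.

\bibitem{Tiw04} A. Tiwari: Termination of linear programs. {\it CAV}, {\it LNCS 3114}, 70--82, 2004.

\bibitem{pre1} Effective noncancellation and positivity for simple linear recurrences. Preprint, arXiv:2612.20630, 2026.

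\bibitem{pre2} The Skolem problem in arbitrary order and positivity for simple recurrences. Preprint, arXiv:2612.33319, 2026.

\end{thebibliography}
\end{document}
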